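# Logarithmic Convergence in Environment Design without Convexity or Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic environment design, an interested party learns an agent's parameters by changing the environment and observing the decisions that follow. The known condition for logarithmic convergence is convexity, which can fail as soon as the agent stops optimizing exactly. We show that convexity is unnecessary when environment changes add to the agent's $d$ real parameters. If the interested party can narrow the parameters by a factor of ten at one coarse scale, then it can find them to within $\epsilon$ by running the same procedure $\mathrm{poly}(V)\log(1/\epsilon)$ times. Here $V$ is a Vapnik–Chervonenkis type dimension, and the bound involves no margin, condition number or bit length. A second, randomized method has worst-case optimal cost up to logarithmic factors as $\epsilon\to0$. The results hold for arbitrary goal functions, and we apply them to heuristic optimizers, multiple agents and one-bit observations.

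## 1 Introduction

The agents that one wants to influence are often poor optimizers. A shopper fills a basket greedily. A robot runs a planner that gives up after a fixed number of steps. A group of firms settles on one of several equilibria. In each case a small subsidy for an activity can make that activity disappear, and a slightly larger one can bring it back.

The environment design framework of Zhang, Chen and Parkes [2009] allows for such agents. The interested party knows the agent function, including any computational limitations, but does not know the agent's parameters. For general agent functions, their elicitation method eliminates one small cube of parameters per round, and its bound grows like $(R/\epsilon)^d$ for a parameter range $R$. They obtain a bound of order $d\log(R/\epsilon)$ per goal threshold when the parameters under consideration form a convex set. For the agents above, the parameters consistent with an observation may instead form exponentially many scattered pieces.

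Such agents are nevertheless predictable at a coarse scale. A large enough subsidy is accepted and a large enough tax is avoided, so it is easy to learn the parameters roughly. This seems to be of little help in learning them precisely, because the fine behavior of the agent need not resemble its coarse behavior.

In this paper, we show that coarse elicitation is all that is needed, provided that changes act additively. We (1) give a deterministic method with logarithmic convergence for every agent whose coarse procedure has finite dimension, (2) give a randomized method with nearly optimal cost, and (3) construct coarse procedures for broad classes of agents.

For example, let the agent be any program that chooses among $d$ activities using $T\ge d$ arithmetic operations and comparisons, and that obeys overwhelming incentives. Then $O(L\log L)$ rounds suffice, where $L=d(T+\log(1/\epsilon))$. The changes exceed the scale of those incentives and of the prior uncertainty by only a constant factor.

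### 1.1 Related work

Active indirect elicitation originates with Zhang and Parkes [2008]. Later work on learning to influence an agent exploits optimizing behavior, in the form of concave utility maximization [Roth *et al.*, 2016], linear programming [Borrero *et al.*, 2022] or no-regret learning [B. H. Zhang *et al.*, 2025]. Our agent function is known, but it need not optimize anything.

Our problem is also one of generalized binary search. Nowak [2011] and Mussmann and Liang [2018] prove logarithmic bounds when the queries can be connected by small steps. The latter apply this to locating an axis-symmetric, axis-convex shape in $\mathbb Z^d$. Dasgupta [2005] bounds the cost of active learning by a splitting index, and we use his idea of counting distant pairs. These results assume that informative queries exist, or verify it for particular shapes. Our task is to prove it for arbitrary shapes.

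The closest problem is the Shift Finding problem of Braverman *et al.* [2023]. It asks for the integer shift of a known $n$-bit string that begins with a long run of zeros and ends with a long run of ones. They prove a bound of $O(\sqrt n)$ queries, report an improvement to $\tilde O(n^{1/3})$, and ask for a polylogarithmic bound. That setting is the one-dimensional lattice case of ours. Our contribution concerns real parameters in any dimension, where there is no finite list of candidates and the agent's decisions may vary on scales far below $\epsilon$.

Our first proof combines the erosion property of majority rules [Toom, 1980] with a row-and-column argument familiar from low-degree testing [Rubinfeld and Sudan, 1996]. Our second uses the link between entropy growth and near-invariance of random walks [Kaimanovich and Vershik, 1983].

## 2 The Additive Environment Design Problem

### 2.1 Problem setup

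Write $B_r=[-r,r]^d$. Distances are in the maximum norm unless stated otherwise.

The agent has *model parameters*, or a *type*, $\theta\in\mathcal I\subseteq\mathbb R^d$. In each round the interested party makes an *environment change* $\Delta\in\mathbb R^d$. The agent is myopic, and its decision is a known function of $\theta+\Delta$. The coordinates may be costs, rewards or capacities.

The interested party observes $f(\theta+\Delta)$, where $f$ is a known Borel function with finitely many values. This observation may be the whole decision or only part of it.

Let $\mathcal G(\theta,\Delta)$ be the interested party's value when type $\theta$ responds to $\Delta$. We set it to $-\infty$ if the change is inadmissible as a final design for that response. This *goal function* is known and bounded above, and is otherwise arbitrary.

### 2.2 The Static Formulation

**Definition 1.** The *$\epsilon$-robust value* of type $\theta$ is
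$$\mathcal G_\epsilon(\theta)=\sup_\Delta\ \inf_{\theta'\in\theta+B_\epsilon}\mathcal G(\theta',\Delta).$$

Suppose that $\hat\theta$ is within $\epsilon$ of $\theta$. Then $\theta\in\hat\theta+B_\epsilon\subseteq\theta+B_{2\epsilon}$. So a change that comes within $\kappa$ of the supremum for $\hat\theta$ has actual value at least $\mathcal G_{2\epsilon}(\theta)-\kappa$. It therefore suffices to locate $\theta$, and one elicitation serves every goal function.

### 2.3 The Dynamic Formulation

**Definition 2.** A *coarse locator* at scale $M$ is a deterministic procedure that uses at most $q$ rounds, with changes from a set $D$, and returns an estimate within $M$ of the type whenever the type lies in $\mathcal I+B_{9M}$.

When $\mathcal I=B_M$, a coarse locator shrinks a cube by a factor of ten. Apart from the margin around $\mathcal I$, this is a necessary condition for deterministic elicitation, since a precise method is also a coarse one.

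We assume that changes in $D+B_{7M}$ are permitted during elicitation, and we choose units so that $M=1$. The locator can then be treated as a measuring device.

**Definition 3.** A *sensor* is a Borel map $g:\mathbb R^d\to\mathcal Y\cup\{\bot\}$, with $\mathcal Y\subset\mathbb R^d$ finite, such that:

- $g\ne\bot$ on $B_4$, and $g=\bot$ outside $B_6$;
- $g(z)=y\ne\bot$ implies $z\in y+B_1$.

We call the values of $g$, including $\bot$, *labels*. A *probe* at $\Delta\in\mathbb R^d$ returns $g(\theta+\Delta)$.

**Lemma 1.** *After one run of the locator and a change of origin, $\theta\in B_1$, and there is a known sensor for which each probe takes at most $q$ rounds with changes in $D+B_7$.*

*Proof.* Move the origin to the locator's first estimate. Then $\theta\in B_1$, and the locator is valid on $B_8$. Let $g(z)$ be its output on type $z$ if $z\in B_8$ and that output lies in $B_5$. Otherwise let $g(z)=\bot$. This is a sensor.

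If $\Delta\notin B_7$, the probe is known to return $\bot$. If $\Delta\in B_7$, run the locator with $\Delta$ added to each of its changes. The agent then behaves as type $\theta+\Delta\in B_8$. □

From now on we count probes. We use two measures of the complexity of a sensor.

**Definition 4.** A sensor has *dimension at most $V$* if, for all $k\geq1$ and all $z_1,\dots,z_k$, the vector $(g(z_1+v),\dots,g(z_k+v))$ takes at most $(2k)^V$ values as $v$ ranges over $\mathbb R^d$. We always take $V\ge\max(d,2)$.

**Definition 5.** For $0<\tau\le 1$, let
$$P_\tau=\{s\in B_1:\ \mathrm{vol}\{z:g(z+s)\ne g(z)\}\le\tau\},\qquad \Lambda(\tau)=\ln\frac{2^d}{\mathrm{vol}\,P_\tau}.$$

By Sauer's lemma, the dimension is finite exactly when the translates of each level set of $g$ form a VC class. The set $P_\tau$ consists of the perturbations that the sensor rarely notices.

We have the following results, for $0<\epsilon\le1/2$.

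**Theorem 1.** *For every sensor of dimension at most $V$, a deterministic method locates every $\theta\in B_1$ to within $\epsilon$ using $O(V^4\log^3V\cdot\log(d/\epsilon))$ probes.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $L\ge C$ satisfies*
$$L\ \ge\ \Lambda\big(\epsilon\, e^{-C\ln^2L}\big)+Cd\ln L. \tag{1}$$
*Then a randomized method uses $O(L\log L)$ probes and, for every $\theta\in B_1$, locates $\theta$ to within $\epsilon$ with probability at least $2/3$.*

Taking coordinatewise medians of $O(\log(1/\gamma))$ runs reduces the failure probability to $\gamma$.

To make these bounds concrete, define a *program of length $T$* as an algebraic computation tree of depth $T\ge d$. It may use $+,-,\times,\div$, sign tests and arbitrary real constants, and each leaf carries an output.

**Lemma 2.**

*(a) If $g$ has dimension at most $V$, then (1) holds with some $L=O(V(d+\log^2V+\log(1/\epsilon)))$.*

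*(b) If $g$ is computed by a program of length $T$, then it has dimension $O(dT)$, and (1) holds with some $L=O(d(T+\log(1/\epsilon)))$.*

*Proof.* (a) We use the packing argument of Dudley [1978], as applied to translates by Alon *et al.* [2019]. Suppose that $n\ge2$ points of $B_{1/2}$ have all pairwise differences outside $P_\tau$. The probes that distinguish any two of them fill volume more than $\tau$ in $B_7$. By a union bound, some $k=\lceil 2\cdot14^d\ln n/\tau\rceil$ probes distinguish all pairs. Thus $n\le(2k)^V$, which gives $\ln n=O(V(d+\ln(V/\tau)))$.

For a maximal such set, $n$ translates of $P_\tau$ cover $B_{1/2}$. Hence $\Lambda(\tau)\le d\ln2+\ln n$. Substituting into (1) gives the claim.

(b) The output is determined by the signs of $2^{O(T)}$ polynomials of degree $2^{O(T)}$. Any $n\ge d$ polynomials of degree at most $e_0$ in $d$ variables realize at most $(8e\,e_0n/d)^d$ sign patterns [Goldberg and Jerrum, 1995]. Applying this to $k$ translates gives dimension $O(dT)$.

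On any line, $g$ changes value at most $2^{O(T)}$ times. Shifting one coordinate at a time shows that a shift $s$ changes $g$ on volume at most $d\,12^{d-1}2^{O(T)}\|s\|$. So $P_\tau$ contains a cube of radius $\tau2^{-O(T)}$, and $\Lambda(\tau)=O(d(T+\ln(1/\tau)))$. Again substitute into (1). □

## 3 Logarithmic Convergence

We first show that a sensor cannot keep a collection of distant types in near-unanimous agreement.

Fix an integer $r\ge1$ and let $K=2(r+1)^2$. A tuple $(\theta_1,\dots,\theta_K)$ of points of $B_1$ is *spread* if $\|\theta_{2i-1}-\theta_{2i}\|>\epsilon$ for every $i\le K/2$. A probe $\Delta$ *splits* the tuple if no label occurs $K-r$ or more times among the values $g(\theta_i+\Delta)$.

**Lemma 3.** *Let $t^*=\lfloor4d/\epsilon^2\rfloor+1$. The probes that split a given spread tuple have volume at least $(t^*)^{-K}$.*

The idea is to replace the sensor repeatedly by the majority vote of the $K$ types. Near-unanimity survives each replacement, but every bounded level set shrinks. These two facts cannot both hold indefinitely.

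*Proof.* For $A\subseteq\mathbb R^d$, define
$$E(A)=\{c:\ c+\theta_i\in A\text{ for at least }K-r\text{ indices }i\}.$$
The operator $E$ is monotone and commutes with translations. Since $K>2r$, it maps disjoint sets to disjoint sets. Let $A_y=g^{-1}(y)$.

*Step 1: bounded level sets vanish.* Let $c,c'\in E(A)$, possibly equal. At most $2r<K/2$ indices fail for $c$ or for $c'$. So one of the distant pairs $(\theta,\theta')$ of the tuple has $c+\theta$, $c+\theta'$, $c'+\theta$ and $c'+\theta'$ all in $A$.

Both vectors $(c-c')\pm(\theta-\theta')$ are therefore differences of points of $A$. By the parallelogram law, the Euclidean diameters satisfy
$$\mathrm{diam}(A)^2\ge\mathrm{diam}(E(A))^2+\epsilon^2$$
whenever $E(A)\neq\emptyset$. For $y\ne\bot$ we have $\mathrm{diam}(A_y)^2\le4d$. Hence $E^{t^*}(A_y)=\emptyset$.

*Step 2: near-unanimity persists.* Let $N_t$ be the set of $c$ such that $c+w$ splits the tuple for some sum $w$ of fewer than $t$ of the $\theta_i$. Repetitions and the empty sum are allowed. We claim that every $c\notin N_t$ lies in $E^t(A_y)$ for some label $y$.

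For $t=1$ this is the definition of splitting. Let $t\ge2$ and $c\notin N_t$. Each $c+\theta_i$ lies outside $N_{t-1}$, so by induction it lies in $E^{t-1}(A_{y_i})$ for some label $y_i$.

Call $j$ an *exception for $i$* if $c+\theta_i+\theta_j\notin E^{t-2}(A_{y_i})$. Each $i$ has at most $r$ exceptions. If $y_i\ne y_j$, then by disjointness one of $i,j$ is an exception for the other. So at most $Kr$ unordered pairs of indices have different labels.

Suppose that the most common label occurs $K-u$ times, with $u\ge r+1$. If $u\le K/2$, the number of pairs with different labels is at least
$$u(K-u)\ge(r+1)(K-r-1)>Kr.$$
If $u>K/2$, it is at least $Ku/2>K^2/4>Kr$. Both cases are impossible. Hence $u\le r$, which proves the claim.

*Step 3: some bounded level set survives.* Suppose that the lemma fails. There are at most $(t^*)^K$ sums $w$, so $\mathrm{vol}\,N_{t^*}<1$. We show by induction that for every $t\le t^*$, some $E^t(A_y)$ with $y\ne\bot$ is nonempty. This is clear for $t=0$.

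Let $c\in E^t(A_y)$ with $t<t^*$ and $y\neq\bot$, and let $U=\{z:g(z)\ne\bot\}$. For all $v\in B_3$ we have $A_y-y+v\subseteq B_4\subseteq U$. Thus $E^t(U)\supseteq c-y+B_3$, and so
$$E^{t+1}(U)\supseteq c-y+B_2.$$
Choose $c'$ in this last cube and outside $N_{t^*}$. By Step 2, $c'\in E^{t+1}(A_{y'})$ for some $y'$. Since $E^{t+1}(U)$ and $E^{t+1}(A_\bot)$ are disjoint, $y'\ne\bot$.

At $t=t^*$ this contradicts Step 1. □

Next we pass to finitely many probes. Choose $r=O(V\log V)$ large enough that
$$2(4K)^{V+1}e^{-r/16}<1. \tag{2}$$

**Lemma 4.** *There is a finite set $Q$ of probes, with $\log|Q|=O(K\log(d/\epsilon))$, such that every spread tuple is split by some member of $Q$.*

*Proof.* We use the net theorem [Haussler and Welzl, 1987; Blumer *et al.*, 1989]. For a Borel-parametrized family of sets of VC dimension $h$ and a probability measure, it gives $O((h/\beta)\log(2/\beta))$ points that meet every member of measure at least $\beta$.

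Apply this to the sets of splitting probes, one for each spread tuple. These sets lie in $B_7$. By Lemma 3, each has uniform measure at least $\beta=14^{-d}(t^*)^{-K}$ there. They induce at most $(2k)^{VK}$ subsets of any $k$ points, so $h=O(VK\log(VK))$. Since $K\ge V\ge d$, the bound follows. □

Call two types *equivalent* if they give the same answer to every probe in $Q$. There are at most $(2|Q|)^V$ equivalence classes. Equivalent types are within $\epsilon$ of each other. Otherwise $K/2$ copies of the pair would form a spread tuple that no member of $Q$ splits.

**Algorithm 1** Elicitation by Splitting Pairs

1. Let $S$ contain one type from each equivalence class in $B_1$.
2. Let $F$ be the set of pairs in $S$ at distance more than $\epsilon$. If $F$ is empty, return any member of $S$.
3. Make the probe in $Q$ that minimizes the worst-case number of surviving pairs of $F$.
4. Delete from $S$ the types inconsistent with the answer, and go to step 2.

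*Proof of Theorem 1.* The representative of the actual type is never deleted, so the output is within $2\epsilon$ of $\theta$. We show that every probe removes at least a fraction $\delta=r/(16K)$ of $F$.

Let $\mu$ be the law of a random endpoint of a uniformly random pair of $F$. It suffices to find $\Delta\in Q$ for which every answer has $\mu$-probability at most $1-\delta$.

Suppose that there is none. Then each $\Delta\in Q$ has a majority answer of probability more than $1-\delta$. Let $F_\Delta$ consist of the pairs with an endpoint that gives a different answer. It contains less than a $2\delta$ fraction of $F$.

Draw two independent samples of $K/2$ pairs each, with replacement. Let $a_\Delta$ and $b_\Delta$ count their members in $F_\Delta$. Since $\mathbb E\,b_\Delta\le r/16$, Markov's inequality gives
$$\Pr[\exists\Delta:\ a_\Delta>r/2]\le2\Pr[\exists\Delta:\ a_\Delta>r/2,\ b_\Delta\le r/8]. \tag{3}$$

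Condition on the $K$ pairs, and swap corresponding members of the two samples independently at random. The sets $F_\Delta$ induce at most $(4K)^{V+1}$ subsets of these pairs. Indeed, there are at most $(4K)^V$ answer vectors on the endpoints, and for each at most $2K+1$ possibilities for which entries equal the majority answer.

Fix one such subset, of size $w=a_\Delta+b_\Delta$. The event on the right of (3) requires $w>r/2$ and $a_\Delta-b_\Delta\ge w/2$. By Hoeffding's inequality, it has probability at most $e^{-w/8}\le e^{-r/16}$.

By (2), the left side of (3) is less than one. So some sample has $a_\Delta\le r/2$ for all $\Delta\in Q$. Its endpoints form a spread tuple that no member of $Q$ splits, contradicting Lemma 4.

Initially $|F|\le(2|Q|)^{2V}$. The algorithm therefore stops after
$$O(\delta^{-1}V\log(2|Q|))=O(Vr^3\log(d/\epsilon))$$
probes. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

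## 4 A Nearly Optimal Method

We now prove Theorem 2. We first treat a type drawn from a known prior on $B_2$, and remove the prior at the end. Information and differential entropy $h$ are measured in nats.

The method maintains the posterior $\mu$ and the law of an artificial noise $Z$, independent of $\theta$. Its measure of progress is
$$I=I(\theta;\theta+Z)=h(\theta+Z)-h(Z),\qquad \theta\sim\mu.$$
If a suitable test exists, the method uses it to reduce $I$. If none exists, the sensor is insensitive to draws from $\mu$, and the method reduces $I$ by adding such draws to the noise.

The method also maintains a labeling $m$ of $\mathbb R^d$, an exceptional set $N$ and a number $b$, such that
$$\Pr[g(z+Z)\ne m(z)]\le b\qquad\text{for all }z\notin N. \tag{4}$$

Let $\tau=\epsilon e^{-C\ln^2L}$. Initially $Z$ is uniform on $P_\tau$, $m=g$, $b=1/20$, and $N$ is the set where (4) fails. By Fubini's theorem and Markov's inequality, $\mathrm{vol}\,N\le20\tau$. Since $\theta+Z\in B_3$, initially $I\le\Lambda(\tau)+d\ln3\le L$.

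**Definition 6.** Let $\delta=I/(20000L)$. For $c\in\mathbb R^d$, let $\xi(c)=\mu\{\theta:c+\theta\in N\}$. Given a partition of the labels into $\mathcal Y_0$ and $\mathcal Y_1$, let
$$G_i=\{\theta:\ c+\theta\notin N,\ m(c+\theta)\in\mathcal Y_i\}.$$
The point and the partition form a *test* if
$$\mu(G_0)\ \ge\ p:=\mu(G_1)\ \ge\ \max(\delta,100\,\xi(c)).$$

**Algorithm 2** Elicitation by Testing and Blurring

Set $W=1$ and repeat the following steps.

1. If $I\le1/200$, stop. Otherwise, if $W\ge4000L$, fail.
2. If a test exists, probe repeatedly at $c+Z$, with a fresh draw of $Z$ each time.
   - Set $A=0$ as soon as the answers in $\mathcal Y_0$ outnumber those in $\mathcal Y_1$.
   - Set $A=1$ if this has not happened after $k=\lceil2\ln(100/p)\rceil$ probes.
   - Condition $\mu$ on $A$ alone, and divide $W$ by $1-1/(200000L)$.
3. If no test exists, *blur*. Let $S_s$ be a sum of $s$ independent draws from $\mu$.
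   - Take the least $t$ with $I(\theta;\theta+Z+S_t)\le I/2$.
   - Replace $Z$ by $Z+S_t$, update $m,N,b$ as in the proof of Lemma 5, and double $W$.

The limit on $W$ allows $O(L\log L)$ tests and $O(\log L)$ blurs. A blur uses no probes.

**Lemma 5.** *Every blur terminates. After each individual summand is added to the noise, (4) holds for some $m$, $N$ and $b$ with $b\le1/10$ and $\mathrm{vol}\,N\le\epsilon/20$.*

*Proof.* Within a blur, for $s<t$,
$$h(Z+S_{s+1})-h(Z+S_s)=I(\theta;\theta+Z+S_s)>I/2>1/400.$$
After $n$ summands in total, the noise lies in $B_{1+2n}$. Its entropy has therefore grown by at most $\Lambda(\tau)+d\ln(1+2n)$.

If the growth first exceeded $L$ at summand $n$, we would have $n\le400L+1$, contradicting (1) for large $C$. So blurs terminate, and
$$\sum_{\text{blurs}}tI\le2L. \tag{5}$$

Now consider one blur. Let $\chi(c)=\Pr[m(c+\theta)\ne m(c+\theta')]$ for independent $\theta,\theta'\sim\mu$. For a uniformly random partition of the labels,
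$$\mathbb E[\mu(G_0)\mu(G_1)]\ge(\chi(c)-2\xi(c))/4.$$
So some partition gives both sets at least this mass. Since no test exists, for every $c$,
$$\chi(c)\le4\delta+402\,\xi(c).$$

For $1\le s\le t$, let $S_s'$ be an independent copy of $S_s$. Exchanging the summands one at a time gives
$$\Pr[m(c+S_s)\ne m(c+S'_s)]\le s\,\mathbb E\,\chi(c+S_{s-1})\le s\big(4\delta+402\Pr[c+S_s\in N]\big).$$

Let $m_s(c)$ be the most likely value of $m(c+S_s)$, with ties broken in a fixed order. Let $N_s=\{c:\Pr[c+S_s\in N]>\delta\}$. For $c\notin N_s$,
$$\Pr[g(c+S_s+Z)\ne m_s(c)]\le b+\delta+406s\delta\le b+407s\delta.$$
Also $\mathrm{vol}\,N_s\le\mathrm{vol}\,N/\delta$, by Fubini's theorem and Markov's inequality. The blur replaces $(m,N,b)$ by $(m_t,N_t,b+407t\delta)$.

By (5), the total increase in $b$ is at most $814/20000<1/20$. Each of the $O(\log L)$ blurs multiplies the exceptional volume by at most $1/\delta=O(L)$. That volume thus stays below $20\tau e^{O(\ln^2L)}$, which is at most $\epsilon/20$ for large $C$. □

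**Lemma 6.** *A test uses $O(1)$ probes in expectation, and reduces $I$ by at least $\delta/10$ in expectation.*

*Proof.* For $\theta\in G_0$, each answer lies in $\mathcal Y_1$ with probability at most $1/10$. By the Chernoff bound, the test gets through $j$ probes without setting $A=0$ with probability at most $0.6^j$. So it uses at most $2.5$ probes in expectation, and $\Pr[A=1\mid\theta]\le p/100$.

The other types have mass at most $1.01p$ and use at most $k$ probes. The expected cost is therefore $O(1)$.

For $\theta\in G_1$, the gambler's ruin formula gives $\Pr[A=1\mid\theta]\ge8/9$. Hence
$$\Pr[A=1,\ \theta\in G_1]\ge8p/9,\qquad\Pr[A=1,\ \theta\notin G_1]\le p/50.$$

Let $Y=\theta+Z$ for a further independent draw of $Z$. Let $A'$ be the indicator of $g(c+Y)\in\mathcal Y_1$. The bounds above and (4) give $\Pr[A'=1\mid A=1]\ge0.87$. On the other hand, $\Pr[A'=1]\le1.01p+0.1\le0.61$. By data processing and Pinsker's inequality,
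$$I(A;Y)\ge I(A;A')\ge\tfrac{8p}{9}\cdot2(0.26)^2\ge p/10.$$

Since $A$ and $Y$ are independent given $\theta$, we have $I(\theta;Y\mid A)=I(\theta;Y)-I(A;Y)$. The left side is the expected new value of $I$. □

**Lemma 7.** *If $I\le1/200$, then some set of diameter at most $\epsilon/2$ has posterior mass at least $0.95$.*

*Proof.* We first show that the noise always has a *center*, meaning a point $a$ with $\Pr[Z\in a+B_1]\ge0.9$. Initially $a=0$ is one.

Let $Z^+$ be obtained by adding one summand, so that $\Pr[Z^+\in a+B_3]\ge0.9$. Take $m^+$ and $N^+$ from Lemma 5, and choose $z\in-a+B_1$ outside $N^+$. Then $z+Z^+\in B_4$ with probability at least $0.9$, so $y=m^+(z)\ne\bot$. By (4) and Definition 3, $z+Z^+\in y+B_1$ with probability at least $0.9$. Thus $y-z$ is a center for $Z^+$.

For the final noise and its center $a$, it follows that for all $z\notin N$,
$$z+a\in B_1\ \Rightarrow\ m(z)\ne\bot,\qquad z+a\notin B_7\ \Rightarrow\ m(z)=\bot. \tag{6}$$

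Now $I$ is the $\mu$-average of the relative entropy of the law of $\theta+Z$, for fixed $\theta$, with respect to the mixture of these laws. Call $\theta$ *typical* if this relative entropy is at most $0.1$. Typical types have mass at least $0.95$.

Let $s$ be the difference of two typical types. By Pinsker's inequality, $Z$ and $s+Z$ are at total variation distance less than $1/2$. By (4), $m(z)=m(z+s)$ whenever both points lie outside $N$.

Suppose that $\|s\|>\epsilon/2$, and let $n=\lceil16/\epsilon\rceil$. Since $(n+1)\,\mathrm{vol}\,N<1$, some $z\in-a+B_1$ has all of $z,z+s,\dots,z+ns$ outside $N$. Then $m(z)=m(z+ns)$. But $z+ns+a\notin B_7$, which contradicts (6). □

*Proof of Theorem 2.* By Lemma 6 and the definition of a blur, the product $IW$ is a nonnegative supermartingale. It starts at a value of at most $L$. Failure requires $IW>20L$, so it has probability at most $0.05$.

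On stopping, return a point of the set in Lemma 7. This errs by more than $\epsilon/2$ with probability at most $0.05$. The expected number of probes is $O(L\log L)$, and cutting off at twenty times this bound loses a further $0.05$. Thus, for every prior on $B_2$, we achieve accuracy $\epsilon/2$ with probability at least $0.85$.

To remove the prior, draw $u$ uniformly from $B_{\epsilon/2}$ and add it to every probe. This simulates the type $\theta+u$. Choose a finite grid in $B_1$ so fine that each $\theta$ has a grid point $\bar\theta$ for which $\theta+u$ and $\bar\theta+u$ are within $0.1$ in total variation.

For each distribution on the grid, some method locates the shifted type with probability at least $0.85$. By the minimax theorem, a single mixture of methods does so with probability at least $0.8$ at every grid point. For every $\theta\in B_1$, this mixture locates $\theta+u$ to within $\epsilon/2$ with probability at least $0.7$. Its output is then within $\epsilon$ of $\theta$. □

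## 5 Application: Agents That Do Not Optimize

We return to the original units and construct coarse locators.

### 5.1 Agents that obey large incentives

Let $f_j(z)\in\{0,1\}$ indicate whether activity $j$ is undertaken when the net costs are $z$.

**Definition 7.** The agent is *$w$-responsive* if $f_j(z)=1$ whenever $z_j\le-w$, and $f_j(z)=0$ whenever $z_j\ge w$.

**Theorem 3.** *Let $f$ be a $w$-responsive program of length $T$, with $\mathcal I\subseteq B_w$ and $\epsilon\le w/2$. Using changes in $B_{27w}$, the interested party can locate $\theta$ to within $\epsilon$:*

- *deterministically, in $\mathrm{poly}(T)\log(w/\epsilon)$ rounds;*
- *with probability at least $2/3$, in $O(L\log L)$ rounds, where $L=d(T+\log(w/\epsilon))$.*

*It can then obtain value at least $\mathcal G_{2\epsilon}(\theta)-\kappa$ for any goal function and any $\kappa>0$.*

*Proof.* Take $M=3w/2$, and let $z\in\mathcal I+B_{9M}\subseteq B_{14.5w}$. Make the 33 changes $kw(1,\dots,1)$ for integers $|k|\le16$.

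Activity $j$ is undertaken at $k=-16$ and not at $k=16$. Let $k_j$ be the largest $k$ at which it is undertaken. Then $z_j+k_jw<w$ and $z_j+(k_j+1)w>-w$. So $-(k_j+\frac12)w$ is within $M$ of $z_j$.

This is a coarse locator with $q=33$, and its sensor is a program of length $O(T)$. Apply Lemmas 1 and 2, Theorems 1 and 2, and Section 2.2. □

Theorem 3 also covers *multiple agents*. Let each of $d$ players decide whether to take part in an activity at private cost $\theta_j$. Suppose that the benefit of taking part depends arbitrarily on the others' choices but is less than $w$ in absolute value. Large incentives then create dominant strategies. The theorem applies to any known program for selecting an outcome that respects strict dominance.

It also extends to *partial observations*. Suppose that the interested party sees only whether at least one activity is undertaken. Adding $16w$ to all other costs isolates activity $j$. This gives a coarse locator with $q=33d$, so $\mathrm{poly}(T)\log(w/\epsilon)$ one-bit observations suffice.

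### 5.2 Heuristic linear optimizers

Let the agent choose $f(z)$ from a finite set $\mathcal X\subset\mathbb R^d$, at cost $z\cdot f(z)$. We assume only that it beats a fixed reference point $x_0$ when the stakes are high:
$$z\cdot(x_0-f(z))\ge\rho\|z\|_2-\gamma,\qquad \rho,\gamma>0. \tag{7}$$
For example, (7) holds for every heuristic with additive error $\gamma$ if the convex hull of $\mathcal X$ contains a Euclidean ball of radius $\rho$ around $x_0$. Let $\lambda\ge\rho$ be an upper bound on $\|x-x_0\|_2$ for $x\in\mathcal X$.

**Theorem 4.** *If (7) holds and $\mathcal I\subseteq B_R$, there is a coarse locator at scale $M=2\gamma/\rho$ with $q=O((\lambda/\rho)^2\log(d(2+R/M)))$. If $f$ is a program of length $T$, then $\mathrm{poly}(q,T)\log(M/\epsilon)$ rounds locate $\theta$ to within any $\epsilon\le M/2$.*

*Proof.* Maintain an estimate $\hat z$ of the type $z$ and a bound $\|z-\hat z\|_2\le\beta$. Start with $\hat z=0$ and $\beta=\sqrt d\,(R+9M)$.

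While $\beta>M$, make the change $-\hat z$ and observe the decision $x$. Add $\eta(x_0-x)$ to $\hat z$, where $\eta=\rho\beta/(2\lambda^2)$. If the old error is $s\le\beta$, then by (7) the new squared error is at most
$$s^2-2\eta\rho s+2\eta\gamma+\eta^2\lambda^2\le\beta^2\Big(1-\frac{\rho^2}{4\lambda^2}\Big).$$
Here we used that the left side is largest at $s=\beta$ and that $\gamma\le\rho\beta/2$. Updating $\beta$ accordingly gives the stated $q$.

The sensor is a program of length $O(qT)$, so Lemma 2 and Theorem 1 apply. □

## 6 Limits of the Approach

**Theorem 5.** *For every $d\ge2$ there is an agent with $\mathcal I=B_1$, a one-round coarse locator at scale $1$, and a sensor of dimension $V=O(d\log d)$, for which the following holds. Every method that locates each type to within $\epsilon$ with probability at least $1/2$ needs at least*
$$\frac{d\ln\big(1/(12(d+1)\epsilon)\big)-1}{\ln(d+2)}$$
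*rounds.*

*Proof.* We use the standard device of $d+1$ shifted grids. For $z\in B_{10}$, let $s\in\{0,\dots,d\}$ be least such that every $z_j-s/(d+1)$ is at distance at least $1/(2d+2)$ from the integers. Such an $s$ exists, because each coordinate excludes at most one value.

Let $f(z)$ report $s$ and the integer parts of these $d$ numbers, and let $f$ be constant outside $B_{10}$. One observation locates $z\in B_{10}$ to within $1$. The function depends only on comparisons of each coordinate with $O(d)$ thresholds, so $V=O(d\log d)$.

Restrict the type to a cube of side $1/(4d+4)$. Within any translate of this cube, $s$ determines the integer parts. Each round therefore has at most $d+2$ outcomes. The cube contains at least $(12(d+1)\epsilon)^{-d}$ types at pairwise distance more than $2\epsilon$. For any fixed outcome of its coins, an $n$-round method succeeds on at most $(d+2)^n$ of them. □

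For small $\epsilon$, Theorem 2 and Lemma 2(a) match this bound up to factors logarithmic in $V$ and in $\log(1/\epsilon)$. Up to such factors, the worst-case number of probes is $V\log(1/\epsilon)$.

Additivity cannot simply be dropped. Let $\theta\in[1/4,3/4]^d$ and $\epsilon\le1/8$. Consider an agent that undertakes activity $j$ exactly when $\Delta_j<0$, except that it undertakes every activity when $\Delta\in\theta+B_\epsilon$. It has a short program and obeys large incentives. Yet an unsuccessful attempt to find the exceptional cube excludes at most one point of a grid of spacing $3\epsilon$. Inducing all activities with positive taxes therefore takes $\Omega((6\epsilon)^{-d})$ rounds.

The same example can be read as an additive agent whose function has an exceptional cube at an unknown place. This shows that the agent function must be known.

## 7 Conclusion

We showed that in additive environment design, the ability to elicit parameters at one coarse scale implies logarithmic convergence at all finer scales, provided that the resulting sensor has finite dimension. The agent need not be convex, monotone or rational, and the goal function is unrestricted.

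Our bounds count rounds of interaction, and we do not claim that the methods are computationally efficient. They also require room to experiment at the coarse scale. It remains open whether $O(V\log(1/\epsilon))$ probes always suffice, and whether similar results hold for environment changes that do not commute.
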